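# Entailment Cones of Constant Dimension for Hierarchies of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Entailment cones place each concept inside the cones of its ancestors, which makes their predictions transitive. Rooted trees fit in two dimensions, but multiple inheritance defeats the standard models. Order and box embeddings can need linear dimension at treewidth three, and the usual round hyperbolic cones miss a 64-node hierarchy in every dimension. We show that convex cones which are not round avoid both failures. Every directed acyclic graph whose reachability order has twin-width $d$ is represented exactly by nested, geodesically convex cones in hyperbolic space of dimension $2(d+2)^2$, whatever its size and depth. The cones are the shadows of one convex light source. For clique-width $k$, dimension $7k+1$ suffices, which is optimal for shadow cones up to a constant factor. For treewidth $t$, dimension $2^{O(t)}$ suffices. Two more dimensions make the light source depend only on the width. We also give closed form cones of dimension $O(p^2)$ for pathwidth $p$, and $O(t\log n)$ for treewidth $t$ and $n$ nodes. All results use real coordinates, with no bound on precision.

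## 1. Introduction

Taxonomies, ontologies and dependency graphs are commonly modeled as directed acyclic graphs (DAGs). A natural way to embed them is to choose a space that carries its own partial order. Every placement of the nodes then predicts a transitive relation. Order embeddings (Vendrov et al., 2016) use translates of an orthant for this purpose. Ganea et al. (2018) replaced the orthants by nested, geodesically convex cones in hyperbolic space, and proposed them for arbitrary DAGs.

Their motivation was that trees of any size embed in the hyperbolic plane (Sarkar, 2011). Real hierarchies, however, are only tree-like, since a concept may have several parents. This raises a basic question about the method. *Can entailment cones represent tree-like DAGs in a dimension that does not grow with the data?*

For the standard shapes the answer is no. Kelly (1981) constructed DAGs of pathwidth at most three whose order dimension is linear in their size. Both order embeddings and containment of axis-parallel boxes need linear dimension on them. The round cones of Ganea et al. are equivalent to inclusion of spherical caps (Suzuki et al., 2019). After adding a dimension and projecting stereographically, this becomes inclusion of Euclidean balls. Some finite orders have no such representation in any dimension (Felsner et al., 1999), and the 64 subsets of a six-element set are an example (Meyer, 2026).

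Positive results are known when the decoder need not be transitive. Gokhale et al. (2026) represent reachability at treewidth $t$ by signs of inner products in dimension $O(t\log n)$. A Boolean function of boundedly many linear orders suffices at bounded treewidth (Felsner et al., 2020) and at bounded clique-width (Joret et al., 2023). These constructions do not place the nodes in an ordered space.

We answer the question positively by giving up roundness. We work with the shadow cones of Yu et al. (2024), which are cast by a convex light source. Our contributions are the following.

- **Constant dimension.** If the reachability order of a DAG has twin-width $d$, then shadow cones represent it exactly in hyperbolic dimension $2(d+2)^2$. If this order has clique-width $k$, dimension $7k+1$ suffices. If the DAG has treewidth $t$, dimension $7\cdot4^{t+1}+1$ suffices (Theorem 5). The same bounds hold for translates of one Euclidean cone.
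- **One geometry for a whole class.** With two more dimensions, a single light source serves all DAGs of the given width (Corollary 5.1).
- **Optimality.** The worst-case dimension of shadow cones at clique-width $k$ is $\Theta(k)$ (Theorem 6).
- **Closed form cones.** An explicit cone built from iterated geometric means represents pathwidth $p$ in dimension $6(p+2)^2$, and treewidth $t$ in dimension $O(t\log n)$ (Theorem 8).

The main proof builds the embedding from coarse to fine. Comparisons that have been settled are strict inequalities, so they survive small perturbations. The remaining comparisons involve only a few directions near each node. This leaves room to settle more of them without adding a coordinate.

## 2. Mathematical preliminaries

**Notations.** Let $G$ be a finite DAG on a set $V$ of $n$ nodes. We write $v\le y$ if there is a directed path, possibly trivial, from $y$ to $v$. Thus $y$ is the more general concept. The bracket $[\cdot]$ equals $1$ for a true statement and $0$ otherwise.

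### 2.1. Width of a hierarchy

**Treewidth and pathwidth.** These refer to the undirected graph underlying $G$. The widths below refer to the order $\le$.

**Twin-width.** Two disjoint sets $A,B\subseteq V$ are *homogeneous* if all pairs in $A\times B$ have the same relation: below, above or incomparable. Consider partitions $\Pi_0=\{V\},\Pi_1,\dots,\Pi_{n-1}$, each obtained from the previous one by splitting one part in two. The order has *twin-width* at most $d$ if there is such a sequence in which every part fails to be homogeneous with at most $d$ other parts of its partition (Bonnet et al., 2020).

**Module-width.** A *cluster tree* is a rooted binary tree with leaf set $V$. We identify each tree node with its *cluster*, the set of leaves below it. Two elements of a cluster $A$ have the same *type* in $A$ if they have the same relation to each element outside $A$. We also call the resulting classes types. The order has *module-width* at most $k$ if some cluster tree has at most $k$ types in every cluster (see Rao, 2008).

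Module-width is at most clique-width, because nodes with the same label in a subexpression have the same type. It therefore suffices to prove upper bounds for module-width.

### 2.2. Cones

**Euclidean cones.** A closed convex cone $K\subseteq\mathbb R^m$ is *pointed* if $K\cap-K=\{0\}$. It *represents* $G$ if there are points $b_v\in\mathbb R^m$ with
$$v\le y\iff b_y-b_v\in K .$$

**Shadow cones.** We use the Klein model $\mathbb H^m$, which is the open unit ball with chords as geodesics. A *light source* is a nonempty compact convex set $L\subset\mathbb H^m$. The shadow cone at $x\notin L$ is
$$\mathfrak S_x=\{x+\lambda(x-l):\lambda\ge0,\ l\in L\}\cap\mathbb H^m .$$
It is geodesically convex, and it is the image under $\exp_x$ of a convex cone of tangent vectors. For $x'\in\mathbb H^m$ we have
$$x'\in\mathfrak S_x\iff x\in\operatorname{conv}(L\cup\{x'\}).\tag{1}$$
Hence $x'\in\mathfrak S_x$ implies $\mathfrak S_{x'}\subseteq\mathfrak S_x$. We say that $L$ *represents* $G$ if there are points $x_v\in\mathbb H^m\setminus L$ with
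$$v\le y\iff x_v\in\mathfrak S_{x_y}.$$

Yu et al. (2024) call these cones penumbral, and show that a ball as light source gives the cones of Ganea et al. A general source keeps the continuity and transitivity required there. It drops axial symmetry and rotation invariance.

A projective change of coordinates links the two settings.

**Lemma 1.** *Let $m\ge2$ and let $K\ne\{0\}$ be a closed pointed convex cone in $\mathbb R^m$. Some light source in $\mathbb H^m$ represents every DAG that $K$ represents. If $K$ is polyhedral, the source can be taken to be a polytope.*

*Proof.* See Appendix A.

## 3. Entailment Cones for Hierarchies of Bounded Width

We first reduce the problem to finding a matrix of low rank. We then construct this matrix by successive perturbations.

**Scores.** A *constraint* is a triple $(y,v,v')\in V^3$ of one of two kinds:

1. $v<v'$, with $y$ arbitrary;
2. $v=y$ and $v'\not\le y$.

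A *score* is a matrix $F\in\mathbb R^{V\times V}$ such that $F(y,v)<F(y,v')$ for every constraint. The second kind separates $y$ from its non-descendants. The first kind makes every row increasing on the whole hierarchy, which is what allows all rows to define one convex cone.

**Lemma 2.** *If $G$ has a score of rank at most $r$, then a nonzero pointed polyhedral cone in $\mathbb R^{r+1}$ represents $G$.*

*Proof.* Write $F(y,v)=\langle a_y,b_v\rangle$ in dimension $r_0=\operatorname{rank}F$, so that the $a_y$ span $\mathbb R^{r_0}$. The cone
$$K_0=\{z:\langle a_y,z\rangle\ge0\text{ for all }y\in V\}$$
is pointed. If $v\le y$, the first kind of constraint gives $b_y-b_v\in K_0$. If $v\not\le y$, the second kind gives $\langle a_y,b_y-b_v\rangle<0$. Take $K=K_0\times[0,\infty)^{r+1-r_0}$ and pad the $b_v$ with zeros. ∎

**Reusing dimensions.** The next lemma changes a sparse set of inner products in a prescribed direction, starting from arbitrary vectors. Its proof uses the sequential general position argument of Lovász et al. (1989).

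**Lemma 3.** *Consider a finite bipartite graph on $I\sqcup J$, with degrees at most $\kappa$ in $I$ and at most $\rho$ in $J$. Let $\xi_i,\zeta_j\in\mathbb R^{\rho+\kappa}$ for $i\in I$ and $j\in J$, and let $\gamma_{ij}\in\mathbb R$ for each edge $ij$. For every $\eta>0$ there are $\delta>0$ and vectors $\xi_i',\zeta_j'$, within distance $\eta$ of $\xi_i,\zeta_j$, such that*
$$\langle\xi_i',\zeta_j'\rangle=\langle\xi_i,\zeta_j\rangle+\delta\gamma_{ij}\quad\text{for every edge }ij.$$

*Proof.* See Appendix B.

**Schedules.** A *schedule* is a sequence of partitions $\Pi_0,\dots,\Pi_T$ of $V$, each refining the previous one, from $\{V\}$ to the partition into singletons. Each $\Pi_s$ carries a reflexive symmetric relation $\sim$. We require the sets
$$Z_s=\bigcup_{A,B\in\Pi_s,\ A\sim B}A\times B$$
to satisfy $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_T=\{(v,v):v\in V\}$. At time $s$ we will control the entries of $F$ in $Z_s$ exactly. The other entries may drift slightly.

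Before an entry $(y,z)$ is released, all constraints involving it must be strict. The difficulty is to arrange this without harming any comparison that is still undecided. Let $\psi(u,v)=[u\le v]+[u<v]$. For $z\neq y$ define
$$g_{y,z}(v)=\begin{cases}\ \ \psi(z,v)&\text{if }z\not\le y,\\-\psi(v,z)&\text{if }z<y.\end{cases}$$
In the first case this raises $z$ and everything above it. In the second it lowers $z$ and everything below it. The *increment* at time $s<T$ is
$$\Gamma_s(y,v)=\sum_{z:\ (y,z)\in Z_s\setminus Z_{s+1}}g_{y,z}(v).\tag{2}$$

We say that the schedule has *load* $(\rho,\kappa)$ if, for all $s<T$ and $A\in\Pi_s$, there are linear spaces $\mathcal A_s(A),\mathcal B_s(A)\subseteq\mathbb R^A$ with three properties.

**1) Inheritance.** If $s+1<T$ and $A'\in\Pi_{s+1}$ lies in $A\in\Pi_s$, then restriction maps $\mathcal A_s(A)$ into $\mathcal A_{s+1}(A')$ and $\mathcal B_s(A)$ into $\mathcal B_{s+1}(A')$.

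**2) Local factorization.** If $A\sim B$ in $\Pi_s$, then $\Gamma_s|_{A\times B}\in\mathcal A_s(A)\otimes\mathcal B_s(B)$.

**3) Bounded dimension.** For every $B\in\Pi_s$,
$$\sum_{A\sim B}\dim\mathcal A_s(A)\le\rho,\qquad\sum_{A\sim B}\dim\mathcal B_s(A)\le\kappa .$$

**Theorem 4.** *If $G$ has a schedule of load $(\rho,\kappa)$, then it has a score of rank at most $\rho+\kappa$.*

*Proof.* See Appendix C.

The length of the schedule does not enter this bound.

**The dimension bounds.** For $C\subseteq V$ put
$$\Psi_C^+(v)=\sum_{z\in C}\psi(z,v),\qquad\Psi_C^-(v)=\sum_{z\in C}\psi(v,z).\tag{3}$$
These counting functions are additive when $C$ is split, which gives inheritance. They are constant on any set homogeneous with $C$, which keeps the load small. This leads to our main result.

**Theorem 5.** *Let $G$ be a finite DAG. In each of the following cases, $G$ is represented by a pointed polyhedral cone in $\mathbb R^m$ and by the shadow cones of a polytope in $\mathbb H^m$.*

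*(a) Its order has twin-width at most $d$, and $m=2(d+2)^2$.*

*(b) Its order has module-width or clique-width at most $k$, and $m=7k+1$.*

*(c) It has treewidth at most $t$, and $m=7\cdot4^{t+1}+1$.*

*Proof.* See Appendix D.

The polytope in Theorem 5 depends on the DAG. This dependence can be removed.

**Corollary 5.1.** *Fix one of the three classes in Theorem 5. A single light source in $\mathbb H^{m+2}$ represents every DAG in that class.*

*Proof.* See Appendix E.

**Optimality.** One might suspect that a freely chosen source can absorb any hierarchy in a fixed dimension. It cannot.

**Theorem 6.** *There is a constant $c>0$ with the following property. For every $k\ge3$, some DAG with at most $k$ nodes is not represented by any light source in $\mathbb H^m$ with $m<ck-1$.*

*Proof.* See Appendix F.

All the widths of such a DAG are at most $k$. Thus Theorem 5(b) is optimal up to a constant factor, and at least linear growth is necessary in (a) and (c).

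## 4. Closed form cones

For use in a loss function, it is preferable to have a cone with a short formula. Set $K_0=\{0\}=\mathbb R^0$ and define $K_N\subseteq\mathbb R^{2N}$ by
$$K_{N+1}=\Big\{(\alpha,\beta,z):\ \alpha,\beta\ge0,\ \ z+\sqrt{\alpha\beta}\,\mathbf 1\in K_N\Big\},\tag{4}$$
where $\mathbf 1$ is the all-ones vector. By induction, $K_N$ is closed and pointed and contains the nonnegative orthant. It is a convex cone because the geometric mean is homogeneous and superadditive. By keeping a running sum of the shifts, membership can be tested with $N$ square roots and $O(N)$ arithmetic operations.

Each pair of coordinates can reject a pair of nodes, accept it, or pass it on to the later coordinates. Call a set $H\subseteq V$ *scattered* if there are no distinct $h,h'\in H$ and nodes $v,y$ with $h\ge v\le y\ge h'$.

**Lemma 7.**

*(a) A disjoint union of DAGs represented by $K_N$ is represented by $K_{N+1}$.*

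*(b) If $H$ is a chain of $G$ and $K_N$ represents $G-H$, then $K_{N+1}$ represents $G$.*

*(c) If $H$ is scattered in $G$ and $K_N$ represents $G-H$, then $K_{N+2}$ represents $G$.*

*Proof.* See Appendix G.

Here $G-H$ carries its own reachability order. Part (b) is a geometric version of chain-based reachability labels (Jagadish, 1990; Thorup, 2004).

**Theorem 8.** *Let $N\ge1$. The cone $K_N$, and hence one fixed light source in $\mathbb H^{2N}$, represents*

*(a) every DAG of pathwidth $p$ with $3(p+2)^2\le N$;*

*(b) every $n$-node DAG of treewidth $t$ with $(t+2)\log_2n\le N$.*

*Proof.* See Appendix H.

Part (b) follows the separator recursion of Gokhale et al. (2026). It attains their order of dimension with one vector per node and a transitive decoder.

## 5. Conclusion

Entailment cones can represent tree-like hierarchies exactly in a dimension that depends only on their width. The same holds for the larger class of orders of bounded twin-width. The known failures at bounded width therefore come from the choice of orthants or round cones. Convexity and transitivity are compatible with constant dimension.

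Our results preserve the order and say nothing about graph distances. The constructions use widely separated scales. We have not bounded their precision or shown that gradient methods find them. Two gaps in dimension remain: between $\Omega(d)$ and $O(d^2)$ for twin-width, and between $\Omega(t)$ and $2^{O(t)}$ for treewidth. We also do not know whether closed form cones achieve constant dimension at bounded treewidth.

## A. Proof of Lemma 1

Since $K$ is closed and pointed, some linear functional is positive on $K\setminus\{0\}$. Use it as the last coordinate. Then $K=\{\lambda(q,1):\lambda\ge0,\ q\in Q\}$ for a nonempty compact convex set $Q$, which is a polytope if $K$ is polyhedral. Rescale the other coordinates so that $L=Q\times\{0\}$ lies in the open unit ball.

For $h>0$ define $\pi(w,h)=(w/h,1/h)$. This point is not in $L$. Let $h,h'>0$, $\mu\in[0,1]$ and $q\in Q$. The equation
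$$\pi(w',h')=\mu\,\pi(w,h)+(1-\mu)(q,0)$$
holds exactly when $\mu=h/h'$ and $w'-w=(h'-h)q$. Therefore
$$\pi(b')\in\operatorname{conv}(L\cup\{\pi(b)\})\iff b'-b\in K.\tag{5}$$

Now let the points $b_v$ represent $G$. Translate them all by $\lambda(q_0,1)$, where $q_0\in Q$. For large $\lambda$ their last coordinates are positive. The points $x_v=\pi(b_v)$ tend to $(q_0,0)$ as $\lambda\to\infty$, so they eventually lie in $\mathbb H^m$. Eqs. 1 and 5 finish the proof. ∎

## B. Proof of Lemma 3

For $i\in I$, let $E_i$ be the orthogonal complement of the vectors $\zeta_j$ with $j$ adjacent to $i$. Then $\dim E_i\ge\rho$.

Process the indices $i$ one at a time. For each neighbor $j$ of $i$, consider the span of the vectors $\xi'_{i'}$ already chosen for neighbors $i'$ of $j$. It has dimension at most $\rho-1$, so it does not contain the affine space $\xi_i+E_i$. Finitely many proper affine subspaces cannot cover a relatively open subset of $\xi_i+E_i$. We may thus choose $\xi_i'\in\xi_i+E_i$ within distance $\eta$ of $\xi_i$ and outside all these spans.

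At the end, $\langle\xi_i',\zeta_j\rangle=\langle\xi_i,\zeta_j\rangle$ on every edge. Moreover, for each $j$ the vectors $\xi'_i$ with $i$ adjacent to $j$ are linearly independent. Hence there is a vector $c_j$ with $\langle\xi_i',c_j\rangle=\gamma_{ij}$ for all these $i$. Set $\zeta_j'=\zeta_j+\delta c_j$, with one sufficiently small $\delta>0$ for all $j$. ∎

## C. Proof of Theorem 4

A matrix $M$ satisfies the constraint $(y,v,v')$ *weakly* if $M(y,v)\le M(y,v')$, and *strictly* if the inequality is strict. The constraint is *pending* at time $s$ if both $(y,v)$ and $(y,v')$ lie in $Z_s$. Every constraint is pending at time $0$. None is pending at time $T$, since $v\ne v'$.

**Claim.** *The increment $\Gamma_s$ satisfies every constraint weakly. It strictly satisfies those that are pending at time $s$ but not at time $s+1$.*

Fix $z\ne y$. We show that $g_{y,z}(v)\le g_{y,z}(v')$ for each constraint $(y,v,v')$, with strict inequality when $z\in\{v,v'\}$.

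Suppose first that $v<v'$. Both $\psi(z,\cdot)$ and $-\psi(\cdot,z)$ are nondecreasing. If $z=v$, their values at $(v,v')$ are $(1,2)$ and $(-1,0)$. If $z=v'$, they are $(0,1)$ and $(-2,-1)$.

Suppose next that $v=y$ and $v'\not\le y$. If $z<y$, then neither $y$ nor $v'$ is $\le z$, so both values are $0$. In this case $z\notin\{v,v'\}$. If $z\not\le y$, the values are $0$ and $\psi(z,v')\ge0$, and the latter equals $1$ when $z=v'$.

A constraint that stops being pending at time $s+1$ has some $z\in\{v,v'\}$ with $(y,z)\in Z_s\setminus Z_{s+1}$. This $z$ differs from $y$ and contributes a strict term to Eq. 2. The claim follows.

**Induction.** For $s=0,\dots,T$ we construct maps $a,b:V\to\mathbb R^{\rho+\kappa}$ such that:

- (i) the matrix $F(y,v)=\langle a_y,b_v\rangle$ satisfies all constraints weakly, and strictly satisfies those not pending at time $s$;
- (ii) if $s<T$, then on each $A\in\Pi_s$ the coordinates of $a$ lie in $\mathcal A_s(A)$ and those of $b$ lie in $\mathcal B_s(A)$.

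At time $0$ take $a=b=0$. Suppose (i) and (ii) hold at time $s<T$. For each $A\in\Pi_s$, choose bases $(e_i)_{i\in I_A}$ of $\mathcal A_s(A)$ and $(f_j)_{j\in J_A}$ of $\mathcal B_s(A)$, with all index sets disjoint. By (ii) there are vectors $\xi_i,\zeta_j$ with
$$a_y=\sum_{i\in I_A}e_i(y)\,\xi_i\quad(y\in A),\qquad b_v=\sum_{j\in J_B}f_j(v)\,\zeta_j\quad(v\in B).\tag{6}$$

Join $i\in I_A$ to $j\in J_B$ whenever $A\sim B$. By property 3, this graph has the degree bounds of Lemma 3. By property 2, there are numbers $\gamma_{ij}$ on its edges such that, whenever $A\sim B$,
$$\Gamma_s(y,v)=\sum_{i\in I_A,\ j\in J_B}\gamma_{ij}\,e_i(y)f_j(v)\qquad(y\in A,\ v\in B).$$
Apply Lemma 3, and define $a',b'$ from the new vectors by Eq. 6. The new matrix $F'$ satisfies
$$F'=F+\delta\,\Gamma_s\quad\text{on }Z_s.\tag{7}$$

As $\eta\to0$, every entry of $F'$ tends to the corresponding entry of $F$. Choose $\eta$ so small that the finitely many constraints not pending at time $s$ remain strict. A pending constraint involves only entries in $Z_s$. By Eq. 7 and the claim, it still holds weakly, and it becomes strict if it is not pending at time $s+1$. This proves (i) at time $s+1$. Eq. 6 and property 1 give (ii).

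At time $T$ the matrix $F$ is a score of rank at most $\rho+\kappa$. ∎

## D. Proof of Theorem 5

By Theorem 4 and Lemmas 2 and 1, it suffices to find a schedule of load $(\rho,\kappa)$ with $\rho+\kappa=m-1$.

**(a) Twin-width.** Take partitions $\Pi_s$ witnessing twin-width at most $d$. Let $A\sim B$ if $A=B$ or if $A,B$ are not homogeneous. Subsets of a homogeneous pair are homogeneous, so the sets $Z_s$ decrease. Distinct singletons are homogeneous, so the last one is the diagonal. For $A\in\Pi_s$ define
$$\mathcal A_s(A)=\operatorname{span}\{\mathbf 1_C:C\in\Pi_{s+1},\ C\subseteq A\},$$
$$\mathcal B_s(A)=\operatorname{span}\big(\{\mathbf 1_A\}\cup\{\Psi_C^\pm|_A:C\in\Pi_{s+1}\}\big).$$

Property 1 holds because $\mathbf 1_C$ and $\Psi_C^\pm$ are additive when $C$ is split.

For property 2, let $y\in A'\in\Pi_{s+1}$. The range of summation in Eq. 2 depends only on $A'$. It is a union of parts $C\in\Pi_{s+1}$, each homogeneous with $A'$. Such a part contributes $-\Psi_C^-$ if it lies below $A'$, and $\Psi_C^+$ otherwise. Thus $\Gamma_s(y,\cdot)$ is a linear combination of the $\Psi^\pm_C$ whose coefficients depend only on $A'$.

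For property 3, fix $B\in\Pi_s$. At most $d+1$ parts $A$ satisfy $A\sim B$. Since only one part is split, together they contain at most $d+2$ parts of $\Pi_{s+1}$. This gives $\rho=d+2$. Every other part $C\in\Pi_{s+1}$ is homogeneous with $B$, so $\Psi_C^\pm$ is constant on $B$. Hence $\dim\mathcal B_s(B)\le2(d+2)+1$ for every $B$, which gives $\kappa=(d+1)(2d+5)$. Finally,
$$\rho+\kappa=2d^2+8d+7=2(d+2)^2-1 .$$

**(b) Module-width.** Take a cluster tree with at most $k$ types per cluster. Starting from $\{V\}$, replace one cluster by its two children at each step. Let $\sim$ be equality.

The spaces will depend only on the cluster. For a singleton $A$, let both be $\mathbb R^A$. For a cluster $A$ with children $A_0,A_1$:

- $\mathcal A(A)$ is spanned by the indicators of the types of $A_0$ and $A_1$;
- $\mathcal B(A)$ is spanned by the indicators of the types of $A$, together with $\Psi_C^\pm|_A$ for all types $C$ of $A_0$ and $A_1$.

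Property 3 holds with $\rho=2k$ and $\kappa=5k$.

For property 1, note that each type of a cluster is a union of types of its children. Consider restriction from $A$ to $A_0$, the other child being symmetric. There is nothing to check if $A_0$ is a singleton. Otherwise:

- Every indicator in the two spanning sets restricts to a function constant on the types of $A_0$. Such functions lie in both $\mathcal A(A_0)$ and $\mathcal B(A_0)$.
- If $C$ is a type of $A_1$, then $C$ lies outside $A_0$. So $\Psi_C^\pm$ is also constant on the types of $A_0$.
- If $C$ is a type of $A_0$, then $\Psi_C^\pm$ is a sum of the corresponding functions for types of the children of $A_0$.

For property 2, the increment vanishes on $A\times A$ unless $A$ is split at that step. Suppose it is split and, by symmetry, let $y\in A_0$. Then Eq. 2 sums over $z\in A_1$. Whether $z<y$ depends only on the type of $y$ in $A_0$ and the type of $z$ in $A_1$. So $\Gamma_s(y,\cdot)$ is a combination of the $\Psi_C^\pm$ over the types $C$ of $A_1$, with coefficients determined by the type of $y$.

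**(c) Treewidth.** Take a rooted tree decomposition with bags of size at most $t+1$. For each $v\in V$, attach a new leaf with bag $\{v\}$ to a bag containing $v$. Duplicate bags until every tree node has at most two children. For a tree node $u$, let $A_u$ be the set of those $v$ whose new leaf lies in the subtree of $u$. The distinct nonempty sets $A_u$ form a cluster tree.

The bags that meet a given path of $G$ form a connected subtree. Hence every path between $A_u$ and its complement meets the bag of $u$. The type of $v\in A_u$ is therefore determined by two subsets of this bag: the nodes $h$ with $h\le v$, and those with $v\le h$. The module-width is at most $4^{t+1}$, and (b) applies. ∎

## E. Proof of Corollary 5.1

List the DAGs of the class, up to isomorphism, as $G_1,G_2,\dots$. Theorem 5 gives a source $L_i\subset\mathbb R^m$ and points representing $G_i$. The right side of Eq. 1 is invariant under injective affine maps. We may therefore shrink the $i$-th configuration into the ball of radius $1/i$ and place it in the slice $\{(1/i,1/i^2)\}\times\mathbb R^m$.

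The union of the placed sources and the origin is compact. Let $L$ be its convex hull. Consider the affine function
$$\varphi_i(w)=w_2-2w_1/i+1/i^2 .$$
It equals $(1/j-1/i)^2$ on slice $j$ and $1/i^2$ at the origin. So a convex combination of points from the slices and the origin can lie in slice $i$ only if all its weight is on slice $i$.

It follows that $L$ meets slice $i$ exactly in $L_i$. Likewise, for $x$ in that slice, $\operatorname{conv}(L\cup\{x\})$ meets it exactly in $\operatorname{conv}(L_i\cup\{x\})$. The relation in Eq. 1 is thus unchanged on the points of $G_i$. All points used have norm at most $\sqrt3$, so scaling by $1/2$ puts everything in $\mathbb H^{m+2}$. ∎

## F. Proof of Theorem 6

Alon et al. (1985) proved the following for an absolute constant $c_0>0$. For every $N$ there is a matrix $M\in\{\pm1\}^{N\times N}$ such that each real matrix with sign pattern $M$ has rank at least $c_0N$.

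Take $N=\lfloor k/3\rfloor$ and nodes $u_i,v_i,y_i$ for $1\le i\le N$. Generate the order by
$$u_i<v_j\ \text{ if }M_{ij}=1,\qquad v_j<y_i\ \text{ if }M_{ij}=-1 .$$
Then $u_i\not\le y_i$ for all $i$.

Suppose that $L\subset\mathbb H^m$ represents this DAG. The point $x_{u_i}$ lies outside the closed convex cone $\{x_{y_i}+\lambda(x_{y_i}-l):\lambda\ge0,\ l\in L\}$. Hence some affine function $\varphi_i$ vanishes at $x_{y_i}$, is nonpositive on this cone, and is positive at $x_{u_i}$. In particular $\varphi_i\ge0$ on $L$.

If $M_{ij}=-1$, then $x_{v_j}$ lies in the cone, so $\varphi_i(x_{v_j})\le0$. If $M_{ij}=1$, then $x_{v_j}\in\operatorname{conv}(L\cup\{x_{u_i}\})\setminus L$ by Eq. 1, so $\varphi_i(x_{v_j})>0$.

For small $\varepsilon>0$, the matrix $(\varphi_i(x_{v_j})-\varepsilon)_{ij}$ has sign pattern $M$ and rank at most $m+1$. Thus $m+1\ge c_0N\ge c_0k/5$. ∎

## G. Proof of Lemma 7

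We say that an embedding *accepts* $(v,y)$ if $b_y-b_v$ lies in the cone.

**(a)** Prepend the coordinates $(j,-j)$ to the points of the $j$-th DAG. A pair from different DAGs has $\alpha<0$ or $\beta<0$ in Eq. 4 and is rejected. A pair from the same DAG has $\alpha=\beta=0$ and is treated as before. In particular, $K_{N+1}$ represents everything that $K_N$ does.

**A common step for (b) and (c).** List $H=\{h_1,\dots,h_q\}$ so that $h_i<h_j$ implies $i<j$. Set $\mathrm{lo}(h_j)=\mathrm{hi}(h_j)=j$. For $v\notin H$ set
$$\mathrm{lo}(v)=\max(\{0\}\cup\{j:h_j<v\})+\tfrac13,$$
$$\mathrm{hi}(v)=\min(\{q+1\}\cup\{j:v<h_j\})-\tfrac13 .$$
Both functions are nondecreasing for the order of $G$, and $\mathrm{lo}\le\mathrm{hi}$.

Call a pair of distinct nodes $(v,y)$ *linked* if $v\le h_i$ and $h_j\le y$ for some $i\le j$. From the definitions, $\mathrm{lo}(y)-\mathrm{hi}(v)$ is at least $1/3$ for linked pairs. It is at most $-1/3$ for all other pairs of distinct nodes.

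Extend the embedding of $G-H$ by zero on $H$. For a large number $R$, prepend $(R^{\mathrm{lo}(v)},-R^{-\mathrm{hi}(v)})$ to the point of each node $v$. The difference for a pair of distinct nodes $(v,y)$ is $(\alpha,\beta,z)$, where $z$ does not depend on $R$ and
$$\alpha=R^{\mathrm{lo}(y)}-R^{\mathrm{lo}(v)},\qquad\beta=R^{-\mathrm{hi}(v)}-R^{-\mathrm{hi}(y)} .$$
There are four cases.

1. *The pair is linked.* Then $\mathrm{lo}$ and $\mathrm{hi}$ both increase by at least $1/3$ from $v$ to $y$. So $\alpha,\beta>0$ and $\alpha\beta\ge R^{1/3}(1-R^{-1/3})^2$. For large $R$, the vector $z+\sqrt{\alpha\beta}\,\mathbf 1$ is nonnegative and the pair is accepted.
2. *We have $v<y$ in $G-H$.* Then $\alpha,\beta\ge0$ and $z\in K_N$, so the pair is accepted.
3. *The pair is not linked and has a node in $H$.* If $v\in H$, then $\mathrm{lo}(v)=\mathrm{hi}(v)>\mathrm{lo}(y)$, so $\alpha<0$. If $y\in H$, then similarly $\beta<0$. The pair is rejected.
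4. *None of the above holds.* Then $z\notin K_N$. Either one of $\alpha,\beta$ is negative, or $0\le\alpha\beta\le R^{-1/3}$. Since $K_N$ is closed, the pair is rejected for large $R$.

Fix $R$ large enough for all pairs. Every pair with $v<y$ in $G$ is accepted, because a path from $y$ to $v$ either avoids $H$ or makes the pair linked. The only other accepted pairs of distinct nodes are linked through indices $i<j$.

**(b)** If $H$ is a chain, such a pair satisfies $v\le h_i<h_j\le y$. So $K_{N+1}$ represents $G$.

**(c)** Define
$$f(u)=-\min\big(\{q+1\}\cup\{i:\text{some node is}\le\text{both }u\text{ and }h_i\}\big).$$
This function is nondecreasing. Prepending $(f(u),0)$ to each point adds exactly the condition $f(v)\le f(y)$ for accepting $(v,y)$. Suppose that $v\le h_i$ and $h_j\le y$ with $i<j$. Then $f(v)\ge-i$, while $f(y)=-j$ because $H$ is scattered. The pair is now rejected, so $K_{N+2}$ represents $G$. ∎

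## H. Proof of Theorem 8

The hyperbolic statements follow from Lemma 1.

**(a)** We show by induction on $w$ that $K_{3w^2+5w}$ represents every DAG having a path decomposition with bags of size at most $w$. For $w=0$ the DAG is empty. For $w\ge1$, let $X_1,\dots,X_\ell$ be such a decomposition with no empty bag.

Set $i_1=1$. Given $i_j$, let $i_{j+1}$ be the least larger index such that no directed path meets both $X_{i_j}$ and $X_{i_{j+1}}$. Single nodes count as paths. If there is no such index, put $i_{j+1}=\ell+1$ and stop. Write $S_j=X_{i_j}$ for $i_j\le\ell$, and let $S=\bigcup_jS_j$.

The bags meeting a connected subgraph form an interval. Hence no directed path meets two of the sets $S_j$. In particular, these sets are disjoint.

Let $V_j$ consist of the nodes all of whose bags have indices strictly between $i_j$ and $i_{j+1}$. Then $G-S$ is the disjoint union of the DAGs $G[V_j]$.

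By the choice of $i_{j+1}$, some directed path meets both $S_j$ and $X_{i_{j+1}-1}$. Let $P_j$ be a shortest one. It meets $S$ only in one endpoint, so $P_j-S$ is a directed path in $G[V_j]$, possibly empty. Every bag with index between $i_j$ and $i_{j+1}-1$ meets $P_j$. Therefore $G[V_j]-P_j$ has a path decomposition with bags of size at most $w-1$. By induction and Lemma 7(b) and (a), the DAG $G-S$ is represented by $K_{N'}$ with
$$N'=3(w-1)^2+5(w-1)+2 .$$

Split $S$ into at most $3w$ classes. Each class takes at most one node from each $S_j$, and uses indices $j$ from a single residue class modulo $3$.

Every class is scattered. Indeed, relations $h\ge v\le y\ge h'$ would connect two of its nodes by three directed paths. Their union would meet at least four of the sets $S_j$, although each path meets at most one. The classes remain scattered in subgraphs, so we can add them back one at a time by Lemma 7(c). This gives a representation of $G$ with index $N'+6w=3w^2+5w$.

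For $w=p+1$ this index is at most $3(p+2)^2$.

**(b)** A graph of treewidth at most $t$ on $n$ nodes has a set of at most $t+1$ nodes whose removal leaves components of size at most $n/2$ (Robertson & Seymour, 1986). Represent these components recursively and combine them by Lemma 7(a). Then add the removed nodes back one at a time by Lemma 7(b).

Each halving raises the index of the cone by at most $t+2$, and $K_0$ represents a single node. The final index is at most $(t+2)\log_2n$. ∎
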